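# On the Monotonicity in Cluster Size of Approximate Fisher Scoring and EM for Finite Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximate Fisher scoring algorithm (AFSA) fits a finite mixture of multinomials using the complete data information matrix $\widetilde{\mathcal I}_m$ in place of the Fisher information matrix $\mathcal I_m$. The substitution is justified as the number $m$ of trials per cluster tends to infinity. We ask whether every single additional trial helps, and show that it does. The matrix $m(m-1)(\mathcal I_m^{-1}-\widetilde{\mathcal I}_m^{-1})$ is nonincreasing in the Loewner order, and the factor $m(m-1)$ is best possible. Hence the local convergence rate $r_m$ shared by AFSA and Expectation-Maximization (EM) strictly improves with each trial. We also prove $r_N\le r_m^{(N-1)/(100(m-1))}$ for $N\ge m$, with no dependence on the dimensions, weights or separation of the mixture. Monotonicity of the rate extends to all regular finite mixtures with free weights, and to the noise level of a homoscedastic normal mixture. It fails when the weights are known, and it fails in the random-clumped multinomial model for which AFSA was devised.

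**Keywords:** Finite mixture; Cluster size; Missing information; EM algorithm; Hoeffding decomposition.

## 1 Introduction

This paper studies how the number of trials in a cluster affects approximate Fisher scoring. The method was introduced by Morel and Nagaraj (1993) for the random-clumped multinomial (RCM) model, following work of Blischke (1964) on binomial mixtures. Raim et al. (2014) extended it to the general finite mixture of multinomials. They identified the approximating matrix as a complete data Fisher information matrix (FIM), related AFSA to EM (Dempster et al., 1977), and proved that the errors in the FIM and its inverse vanish for large clusters.

Their simulations leave the situation at finite cluster sizes unclear. Iteration counts fall as $m$ goes from 20 to 50 to 100, yet the distance between the exact and approximate FIMs grows with $m$ before it shrinks. Can one more trial make the approximate covariance matrix worse, or the algorithm slower? It is not enough to know that more data carry more information. Speed depends on the ratio of observed to complete information, and a new trial increases both. The usual comparisons of EM algorithms hold the observed data fixed (Meng and van Dyk, 1997).

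We show that the answer is no for the general multinomial mixture, and give the sharp improvement guaranteed by each trial. We also show that multiplying the cluster size divides the number of iterations by at least the same factor, up to an absolute constant. For RCM, on the other hand, the answer is yes.

The closest results known to us concern large clusters or large separation. Raim et al. (2017) extend the convergence of the FIM approximation to exponential families. Reisizadeh et al. (2023) prove that EM contracts exponentially fast in the cluster size for a symmetric two-component regression mixture, once clusters are large enough. Wei and Nguyen (2022) find how estimation error scales with cluster size, up to constants that depend on the mixture. For normal mixtures, Ma et al. (2000) bound the EM rate as the overlap tends to zero, and Bing et al. (2025) give guarantees under a separation condition. None of these results orders the rates at two given cluster sizes or noise levels.

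Two of our tools are classical. The first is the variance reduction for U-statistics of Hoeffding (1948), which also underlies the monotonicity of Fisher information in the central limit theorem (Artstein et al., 2004; Madiman and Barron, 2007). We apply it conditionally on the unobserved label, where the complete data scores are exactly the terms of degrees zero and one. The second is error reduction by majority vote, recently used for admixture models by Nguyen and Ho (2026).

Section 2 treats the error of the approximation, and section 3 the convergence rate. Section 4 contains exact calculations that give sharpness and the counterexamples. Section 5 concludes. Preliminaries are collected in Appendix A and the longer proofs in Appendix B.

## 2 Monotonicity of the Approximation Error

Let the label $Z$ take values $1,\dots,s$ with probabilities $\pi_1,\dots,\pi_s$, where $s\ge2$. Given $Z=\ell$, let the trials $Y_1,Y_2,\dots$ be independent draws from $\{1,\dots,k\}$ with probability vector $\boldsymbol p_\ell$. All probabilities are positive and the $\boldsymbol p_\ell$ are distinct. The counts $\boldsymbol X$ of the first $m$ trials follow the *multinomial mixture*, whose parameter $\boldsymbol\theta=(\boldsymbol p_1,\dots,\boldsymbol p_s,\boldsymbol\pi)$ has dimension $sk-1$.

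Let $\mathcal I_m$ be the FIM of $\boldsymbol X$ and $\widetilde{\mathcal I}_m$ the FIM of $(\boldsymbol X,Z)$. The former is nonsingular for $m\ge2s-1$ (Lemma A.2). The error in the approximate covariance matrix is
$$\Delta_m=\mathcal I_m^{-1}-\widetilde{\mathcal I}_m^{-1}.$$
We write $A\preceq B$ if $B-A$ is positive semidefinite.

**Theorem 2.1.** *For the multinomial mixture and $N>m\ge2s-1$,*
$$0\preceq N(N-1)\,\Delta_N\preceq m(m-1)\,\Delta_m .$$

**Corollary 2.2.** *The Frobenius norm $\|\Delta_m\|_F$ is strictly decreasing for $m\ge2s-1$. Also, for $N>m\ge 2s-1$,*
$$\widetilde{\mathcal I}_N^{-1}\preceq\mathcal I_N^{-1}\preceq\widetilde{\mathcal I}_N^{-1}+\frac{m(m-1)}{N(N-1)}\,\Delta_m. \tag{2.1}$$

*Proof of Corollary 2.2.* Inequality (2.1) restates the theorem. The Frobenius norm is monotone on positive semidefinite matrices, and $\Delta_m\ne0$ because $\boldsymbol X$ does not determine $Z$. □

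Raim et al. (2014) ask for a small cluster correction that would give reliable standard errors. The right side of (2.1) is a conservative one, and it requires a sum only over the sample space for $m$ trials. For $k=10$, $s=3$ and $m=5$ this space has 2002 points, whatever the value of $N$. The bound can be loose for such a small $m$, but Theorem 2.1 shows that it improves with every increase of $m$.

The argument is not limited to multinomials. Consider a finite mixture whose trials are independent and identically distributed given $Z$. Call it *separately parameterized* if $\boldsymbol\theta=(\boldsymbol\phi,\boldsymbol\psi)$, where the component distributions depend only on $\boldsymbol\phi$ and the weights only on $\boldsymbol\psi$. Components may share parameters, and $\boldsymbol\psi$ may be absent. We assume the usual regularity: the complete data score is
$$\widetilde S_m=\Big(\sum_{t=1}^m h(Z,Y_t),\ a(Z)\Big),\qquad \mathrm E(h\mid Z)=0,\quad \mathrm E\,a=0, \tag{2.2}$$
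the covariance matrices $A$ of $h$ and $B$ of $a$ are finite and nonsingular, and the observed score is $\mathrm E(\widetilde S_m\mid Y_1,\dots,Y_m)$. Then
$$\widetilde{\mathcal I}_m=\mathrm{Blockdiag}(mA,\,B). \tag{2.3}$$
We assign such a model an *order* $d$:

- $d=2$ for the multinomial mixture;
- $d=1$ for any other model in which all $s-1$ weights are free;
- $d=0$ otherwise.

**Theorem 2.3.** *Consider a separately parameterized mixture of order $d$. If $\mathcal I_m$ is nonsingular and $N>m$, then*
$$0\preceq\binom Nd\Delta_N\preceq\binom md\Delta_m .$$

Theorem 2.1 is the case $d=2$. RCM is not separately parameterized, since the same probabilities enter its weights and its components.

## 3 Convergence Rate of Approximate Fisher Scoring

AFSA adds $\widetilde{\mathcal I}^{-1}S$ to the current iterate, where $S$ is the observed score. If the score is replaced by its expectation under the true $\boldsymbol\theta$, the Jacobian of this map at $\boldsymbol\theta$ is
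$$\mathrm{Id}-\widetilde{\mathcal I}_m^{-1}\mathcal I_m .$$
EM has the same Jacobian (Dempster et al., 1977). It is also the limit of the sample Jacobians at a consistent root, as the number of clusters grows.

Its eigenvalues $1\ge r_{m,1}\ge r_{m,2}\ge\dots\ge0$ are the *fractions of missing information*. The largest, $r_m=r_{m,1}$, is the local convergence *rate*, and smaller values mean faster convergence. Define the odds $o_{m,j}=r_{m,j}/(1-r_{m,j})$.

**Theorem 3.1.** *Under the conditions of Theorem 2.3, the following hold for every $j$.*

*(a) If $d=2$, then $(N-1)\,o_{N,j}\le(m-1)\,o_{m,j}$. In particular $r_N<r_m$.*

*(b) If $d=1$, then $r_{N,j}\le r_{m,j}$.*

*(c) If $d=0$, then $o_{N,j}/N\le o_{m,j}/m$.*

*Proof of Theorem 3.1.* The odds are the eigenvalues of $\widetilde{\mathcal I}_m\Delta_m=\widetilde{\mathcal I}_m\mathcal I_m^{-1}-\mathrm{Id}$. By (2.3), $\widetilde{\mathcal I}_N^{-1}\succeq(m/N)\widetilde{\mathcal I}_m^{-1}$. Theorem 2.3 therefore gives, for $c\neq0$,
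$$\frac{c^T\Delta_Nc}{c^T\widetilde{\mathcal I}_N^{-1}c}\le\frac Nm\cdot\frac{\binom md}{\binom Nd}\cdot\frac{c^T\Delta_mc}{c^T\widetilde{\mathcal I}_m^{-1}c}. \tag{3.1}$$
The constant is $(m-1)/(N-1)$, $1$ or $N/m$ for $d=2,1,0$ respectively. Apply the Courant–Fischer theorem. Strictness in (a) follows from $r_m>0$. □

The number of iterations needed locally to reduce the error by a factor $e$ is $\tau_m=1/\log(1/r_m)$. When $r_m$ is near one, $\tau_m$ is close to $o_{m,1}$, so part (a) lets us exchange trials for iterations. When $r_m$ is small, part (a) says little about $\tau_N$. A different argument shows that the exchange remains valid.

**Theorem 3.2.** *For every multinomial mixture and $N\ge m\ge2s-1$,*
$$r_N\le r_m^{(N-1)/(100(m-1))},\qquad\text{that is,}\qquad (N-1)\,\tau_N\le100\,(m-1)\,\tau_m. \tag{3.2}$$
*Moreover, if $i$ is a positive integer with $(2i-1)(m-1)\le N-1$, then*
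$$r_N\le3\,(6r_m)^{i/2}. \tag{3.3}$$

Thus the rate at one cluster size certifies exponential decay at all larger sizes, with no further knowledge of the mixture. Since $\mathcal I_N^{-1}\preceq(1-r_N)^{-1}\widetilde{\mathcal I}_N^{-1}$, this also gives a second conservative covariance matrix.

We next allow the cluster sizes to vary within a sample. The definition of $r_m$ applies to every $m\ge1$, with $r_m=1$ when $\mathcal I_m$ is singular.

**Proposition 3.3.** *For independent multinomial mixture observations of sizes $m_1,\dots,m_n$, let $r$ be the largest eigenvalue of $\mathrm{Id}-(\sum_i\widetilde{\mathcal I}_{m_i})^{-1}\sum_i\mathcal I_{m_i}$. Then*
$$r_{\max m_i}\le r\le r_{\min m_i}.$$

There is also a continuous version of Theorem 3.1, which involves no clusters.

**Theorem 3.4.** *Consider the normal mixture $\sum_\ell\pi_\ell\,\mathrm N(\boldsymbol\mu_\ell,\sigma^2\Sigma)$ in any dimension, with distinct means and a given scale $\sigma>0$. Suppose the weights and means are estimated. Whether $\Sigma$ is known or estimated, each ordered fraction of missing information $r_j(\sigma)$ is nondecreasing in $\sigma$. If $\Sigma$ is known, then $\sigma^{-2}r_j(\sigma)/(1-r_j(\sigma))$ is also nondecreasing.*

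Equivalently, spreading the means apart by a common factor never slows EM locally. This holds for any number of components and any amount of overlap.

## 4 Exact Studies

Consider the equal mixture of two binomials with success probabilities $p=(1+\rho)/2$ and $\bar p=(1-\rho)/2$, where $0<\rho<1$. Code the label as $\zeta=\pm1$, let $D$ be the number of successes minus the number of failures, and put $e=D-m\rho\zeta$. The variables $\zeta$, $e$ and $\zeta e$ are orthogonal, with variances $1$, $m(1-\rho^2)$ and $m(1-\rho^2)$.

Let $W=\mathrm{Var}(\zeta\mid D)=\mathrm{sech}^2(D\,\mathrm{artanh}\,\rho)$, and define
$$\kappa=\frac{\rho^2}{1-\rho^2},\qquad u_m=\mathrm E\,W,\qquad v_m=\frac{\mathrm E(D^2W)}{m(1-\rho^2)}.$$
These are finite sums, since
$$\mathrm E[g(D)W]=\sum_{x=0}^m\binom mx\frac{2(p\bar p)^m\,g(2x-m)}{p^x\bar p^{\,m-x}+\bar p^{\,x}p^{m-x}}. \tag{4.1}$$
By symmetry $\mathrm E(DW)=0$, so
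$$\mathrm E\,\mathrm{Var}(a\zeta+be+c\zeta e\mid D)=(a-bm\rho)^2u_m+c^2m(1-\rho^2)v_m. \tag{4.2}$$
The fractions of missing information are the eigenvalues of (4.2) relative to the variance, on the span of the complete data scores.

This distribution belongs to each of the three models below. The last is RCM with two categories, evaluated at $\pi=1/2$. It has first weight $\pi$ and success probabilities $(1-\rho)\pi+\rho$ and $(1-\rho)\pi$.

| Model | Scores span | Fractions of missing information |
|---|---|---|
| Unrestricted | $\zeta,\ e,\ \zeta e$ | $(1+m\kappa)u_m,\ \ v_m,\ \ 0$ |
| Known weights | $e,\ \zeta e$ | $m\kappa u_m,\ \ v_m$ |
| RCM | $(1+\rho)\zeta+e,\ \zeta e$ | $\dfrac{(1+\rho-m\rho)^2u_m}{(1+\rho)^2+m(1-\rho^2)},\ \ v_m$ |

### 4.1 Sharpness of the constants

**Proposition 4.1.** *For each $d\in\{0,1,2\}$ and each $N>m\ge3$, the constants in Theorems 2.3 and 3.1 are best possible.*

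*Proof of Proposition 4.1.* By (3.1) it is enough to treat Theorem 3.1. Let $\rho\to0$. From $\mathrm ED^2=m+m(m-1)\rho^2$ and $\mathrm ED^4=3m^2-2m+O(\rho^2)$ we obtain
$$u_m=1-m\rho^2+O(\rho^4),\qquad v_m=1-2(m-1)\rho^2+O(\rho^4).$$
In the unrestricted model the second fraction is therefore $v_m$, and $o_{N,2}/o_{m,2}\to(m-1)/(N-1)$. With known weights it is $m\kappa u_m\sim m\rho^2$, and the ratio tends to $N/m$.

For $d=1$, estimate the weight and only the first success probability. The scores span $\zeta$ and $(1+\zeta)e$. By (4.2) the fractions tend to $1$ and $1/2$ for every $m$, so $o_{N,2}/o_{m,2}\to1$. □

The constant in Theorem 3.1(a) can also be approached by the rate itself. As $\eta=p\bar p\to0$, formula (4.1) gives $u_3\sim12\eta^2$, $u_4\sim6\eta^2$, $v_3\sim\eta$ and $v_4=O(\eta^2)$. Hence $r_3\sim9\eta$ and $r_4\sim6\eta$, so $o_{4,1}/o_{3,1}\to2/3$. Here $\tau_4/\tau_3\to1$, so the constant 100 in (3.2) cannot be lowered below $3/2$.

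### 4.2 Models in which a trial slows the algorithm

Table 1 gives the three rates at $\rho=1/2$. The data have the same distribution in each case, and only the fitted model differs.

**Table 1:** Rates at $\rho=1/2$, rounded from the sums (4.1). Increases are in bold.

| $m$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| $u_m$ | .482 | .395 | .324 | .269 | .223 | .186 | .156 | .131 |
| $v_m$ | .429 | .307 | .232 | .175 | .136 | .105 | .083 | .066 |
| $r_m$, unrestricted | .964 | .922 | .864 | .806 | .743 | .683 | .622 | .566 |
| $r_m$, known weights | .482 | **.527** | **.540** | .538 | .520 | .497 | .467 | .436 |
| $r_m$, RCM | .429 | .307 | .232 | .175 | .136 | **.141** | **.156** | **.164** |

**Example 4.2.** With known weights, $r_3=27/56$ and $r_4=108/205>r_3$. The assumption of free weights cannot be dropped from Theorem 3.1(b).

**Example 4.3.** In RCM, the eighth, ninth and tenth trials each slow AFSA and EM. Even the weakest case of Theorem 2.3 fails. Both FIMs are diagonal in $(\pi,\rho)$, and the fraction of missing information for $\pi$ is
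$$\frac{(m-3)^2\,u_m}{3(m+3)}.$$
The approximate asymptotic variance of $\hat\pi$ is therefore exact with three trials and too small with four. Hence $\Delta_4\not\preceq\Delta_3$.

## 5 Conclusions

In the multinomial mixture, each additional trial reduces the error of the approximate covariance matrix and improves the local rate of AFSA and EM. The guaranteed factors are sharp (Theorems 2.1 and 3.1, Proposition 4.1). A calculation at one cluster size gives conservative standard errors and an exponential bound on the rate at all larger sizes (Corollary 2.2, Theorem 3.2). Free weights suffice for monotonicity in any regular finite mixture, while fixing the weights or tying them to the components can destroy it.

These results describe a correctly specified model near the true parameter, with many clusters. They do not order the iteration counts for a particular sample or a distant initial value.

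Two questions remain open. The best constant in (3.2) lies between $3/2$ and $100$, and we have not determined it. We also do not know whether $r_{m+m'}\le r_mr_{m'}$ holds for every multinomial mixture.

## A Preliminaries and Notation

Fix $\boldsymbol\theta$. Let $\mathcal H_m$ be the space of mean zero, square integrable functions of $(Z,Y_1,\dots,Y_m)$ that are symmetric in the trials, with $\|f\|^2=\mathrm Ef^2$. Let $\mathcal O_m$ be the subspace of functions that do not depend on $Z$. Let $\mathcal T_m$ be the span of the coordinates of $\widetilde S_m$, and $\Pi$ the orthogonal projection onto it. The observed score is $S_m$. Subscripts are dropped when $m$ is fixed.

**Lemma A.1.** *If $\mathcal I$ is nonsingular, then for every vector $c$,*
$$c^T\Delta c=\min\big\{\|f-\Pi f\|^2:\ f\in\mathcal O,\ \mathrm E(f\widetilde S)=c\big\}.$$

*Proof.* The constraint is equivalent to $\Pi f=c^T\widetilde{\mathcal I}^{-1}\widetilde S$, so $\|\Pi f\|^2=c^T\widetilde{\mathcal I}^{-1}c$. For $f\in\mathcal O$ it is also equivalent to $\mathrm E(fS)=c$. Hence $\|f\|^2\ge c^T\mathcal I^{-1}c$, with equality at $f=c^T\mathcal I^{-1}S$. Now use $\|f-\Pi f\|^2=\|f\|^2-\|\Pi f\|^2$. □

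The next fact is standard, and we include a proof for completeness.

**Lemma A.2.** *For the multinomial mixture, $\mathcal I_1$ is singular and $\mathcal I_m$ is nonsingular for $m\ge2s-1$.*

*Proof.* The rank of $\mathcal I_1$ is at most $k-1<sk-1$.

By the factorial moment formulas, every polynomial $g(\boldsymbol p)$ of degree at most $m$ is the multinomial expectation of some statistic $f$. Then $\mathrm E(fS)$ is the gradient of $\sum_\ell\pi_\ell g(\boldsymbol p_\ell)$, with entries $\pi_\ell\nabla g(\boldsymbol p_\ell)$ and $g(\boldsymbol p_\ell)-g(\boldsymbol p_s)$.

Choose affine functions $L_{\ell b}$ equal to $1$ at $\boldsymbol p_\ell$ and $0$ at $\boldsymbol p_b$. With suitable affine $G_\ell$, the polynomial $\sum_\ell G_\ell\prod_{b\ne\ell}L_{\ell b}^2$ has any prescribed values and gradients at the $\boldsymbol p_\ell$. Its degree is at most $2s-1$. Thus $\mathrm E(fS)$ takes every value, and the coordinates of $S$ are linearly independent. □

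For the multinomial mixture, $\mathcal T_m$ together with the constants spans all functions $\varphi_Z(\boldsymbol X)$ with $\varphi_1,\dots,\varphi_s$ affine. Since $\widetilde{\mathcal I}_m-\mathcal I_m=\mathrm E\,\mathrm{Var}(\widetilde S_m\mid\boldsymbol X)$,
$$r_m=\max_{\varphi}\frac{\mathrm E\,\mathrm{Var}\{\varphi_Z(\boldsymbol X)\mid\boldsymbol X\}}{\mathrm E\,\varphi_Z(\boldsymbol X)^2}. \tag{A.1}$$
Allowing a nonzero mean here is harmless, as it only enlarges the denominator.

## B Additional Proofs

To prove Theorem 2.3, we average a statistic over the subclusters of a larger cluster. For $N\ge m$ and $f\in\mathcal H_m$, define
$$Uf=\binom Nm^{-1}\sum_{J\subseteq\{1,\dots,N\},\ |J|=m}f(Z,Y_J),\qquad \gamma_\nu=\binom m\nu\Big/\binom N\nu .$$

**Lemma B.1.** *In a separately parameterized mixture of order $d\le N$, the map $U$ takes $\mathcal O_m$ into $\mathcal O_N$. For every $f\in\mathcal H_m$,*
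$$\mathrm E(Uf\,\widetilde S_N)=\mathrm E(f\widetilde S_m)\qquad\text{and}\qquad\|Uf-\Pi Uf\|^2\le\gamma_d\,\|f-\Pi f\|^2 .$$

*Proof.* The first assertion is immediate. By exchangeability, $\mathrm E(Uf\,\widetilde S_N)=\mathrm E(f\widetilde S_N)$. By (2.2), $\widetilde S_N-\widetilde S_m$ has mean zero given $(Z,Y_1,\dots,Y_m)$. This proves the identity.

Put $g=f-\Pi f$. Its Hoeffding decomposition given $Z$ is
$$g=\sum_{\nu=0}^mg_\nu,\qquad g_\nu=\sum_{J\subseteq\{1,\dots,m\},\ |J|=\nu}\chi_\nu(Z,Y_J).$$
Here $\chi_\nu$ is symmetric in the trials and has conditional mean zero in each of them. All the summands are orthogonal, so $\|g_\nu\|^2=\binom m\nu\|\chi_\nu\|^2$.

A given set of $\nu$ trials lies in a proportion $\gamma_\nu$ of the subclusters of size $m$. Therefore $Ug_\nu$ is $\gamma_\nu$ times the sum of $\chi_\nu$ over all $\nu$-subsets of $\{1,\dots,N\}$, and
$$\|Ug\|^2=\sum_\nu\gamma_\nu^2\binom N\nu\|\chi_\nu\|^2=\sum_\nu\gamma_\nu\|g_\nu\|^2 .$$

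If $d\ge1$, then $\mathcal T_m$ contains every centered function of $Z$, that is, every term of degree zero. If $d=2$, the $s(k-1)$ coordinates of $h$ span all functions of $(Z,Y_1)$ with mean zero given $Z$, so $\mathcal T_m$ also contains every term of degree one. Since $g\perp\mathcal T_m$, we have $g_\nu=0$ for $\nu<d$. As $\gamma_\nu$ is nonincreasing, $\|Ug\|^2\le\gamma_d\|g\|^2$.

Finally, $U\widetilde S_m=\big(\frac mN\sum_{t\le N}h(Z,Y_t),\,a(Z)\big)$, so $U\Pi f\in\mathcal T_N$. This is the step that needs separate parameterization. It follows that
$$\|Uf-\Pi Uf\|\le\|Uf-U\Pi f\|=\|Ug\|. \qquad\square$$

*Proof of Theorems 2.1 and 2.3.* The matrix $\mathcal I_N\succeq\mathcal I_m$ is nonsingular, and $\Delta_N\succeq0$ by Lemma A.1. Given $c$, let $f\in\mathcal O_m$ attain the minimum in that lemma. By Lemma B.1, $Uf$ satisfies the same constraint at size $N$. Thus
$$c^T\Delta_Nc\le\|Uf-\Pi Uf\|^2\le\gamma_d\,c^T\Delta_mc. \qquad\square$$

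For Theorem 3.2, let $w_\ell=\mathrm P(Z=\ell\mid Y_1,\dots,Y_m)$ and write $\mathrm E_\ell$ for expectation given $Z=\ell$. Define
$$\varepsilon_m=\max_{\ell,\,y}\ \mathrm E_\ell(1-w_\ell\mid Y_1=y).$$
This is the largest probability of drawing a wrong label from the posterior, when both the true label and one trial are chosen adversarially. We first compare it with the rate.

**Lemma B.2.** *For the multinomial mixture, $\ \tfrac23\varepsilon_m\le r_m\le2\varepsilon_m+2\sqrt{2\varepsilon_m}$.*

*Proof.* In (A.1), take $\varphi_\ell=\varphi$ and set the other functions to zero. The numerator is $\mathrm E[w_\ell(1-w_\ell)\varphi^2]=\pi_\ell\mathrm E_\ell[(1-w_\ell)\varphi^2]$. Hence, for every affine $\varphi$,
$$\mathrm E_\ell[(1-w_\ell)\varphi^2]\le r_m\,\mathrm E_\ell\varphi^2. \tag{B.1}$$
Fix $y$ and put $\lambda=mp_{\ell y}$. Given $Z=\ell$, the count $X_y$ has mean $\lambda$ and variance at most $\lambda$. Take $\varphi=X_y$ if $\lambda\le1/2$, and $\varphi=(X_y+\lambda)/(2\sqrt\lambda)$ otherwise. In both cases $\varphi^2\ge X_y$ and $\mathrm E_\ell\varphi^2\le3\lambda/2$. By exchangeability and (B.1),
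$$\lambda\,\mathrm E_\ell(1-w_\ell\mid Y_1=y)=\mathrm E_\ell[(1-w_\ell)X_y]\le\tfrac32\lambda r_m .$$
This proves the lower bound.

For the upper bound, note that
$$\mathrm E\,\mathrm{Var}(\varphi_Z\mid\boldsymbol X)=\mathrm E\sum_{\ell<b}w_\ell w_b(\varphi_\ell-\varphi_b)^2\le2\sum_\ell\pi_\ell\,\mathrm E_\ell[(1-w_\ell)\varphi_\ell^2]. \tag{B.2}$$
Fix $\ell$ and write $\varphi_\ell=\alpha+\sum_t\xi_t$, where $\xi_t=\xi(Y_t)$ has mean zero and variance $\omega$ under $\mathrm E_\ell$. Put $V=\mathrm E_\ell\varphi_\ell^2=\alpha^2+m\omega$. Then
$$\varphi_\ell^2=\alpha^2+\sum_t\xi_t^2+R,\qquad R=2\alpha\sum_t\xi_t+2\sum_{t<t'}\xi_t\xi_{t'},$$
and $\mathrm E_\ell R^2=4\alpha^2m\omega+2m(m-1)\omega^2\le2V^2$.

Conditioning on one trial at a time gives $\mathrm E_\ell[(1-w_\ell)(\alpha^2+\sum_t\xi_t^2)]\le\varepsilon_mV$. Since $\mathrm E_\ell(1-w_\ell)^2\le\varepsilon_m$, the Cauchy–Schwarz inequality gives $\mathrm E_\ell[(1-w_\ell)R]\le\sqrt{2\varepsilon_m}\,V$. Substitute these bounds into (B.2) and use (A.1). □

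**Lemma B.3.** *If $i\ge1$ and $(2i-1)(m-1)\le N-1$, then $2\varepsilon_N\le(4\varepsilon_m)^i$.*

*Proof.* Fix $\ell$ and $y$, and condition on $Y_1=y$ throughout. Let $\lambda_b=\mathrm P(Z=b\mid Y_1=y)$. Using the posteriors for $m$ trials, let $K_{bc}=\mathrm E_b(w_c\mid Y_1=y)$. Then
$$\lambda_bK_{bc}=\mathrm E(w_bw_c\mid Y_1=y)=\lambda_cK_{cb},\qquad\sum_{c\ne b}K_{bc}\le\varepsilon_m. \tag{B.3}$$

Choose $2i-1$ disjoint blocks of $m-1$ trials from $Y_2,\dots,Y_N$, and adjoin the same trial $Y_1$ to every block. For each block, independently draw a label from its posterior. Given $Z=b$ and $Y_1=y$, these labels are independent with distribution $K_{b\,\cdot}$. Declare that $Z=\ell$ if at least $i$ of them equal $\ell$.

By a union bound over sets of $i$ blocks, this decision is wrong with probability at most
$$\binom{2i-1}{i}\Big\{\lambda_\ell\varepsilon_m^i+\sum_{b\ne\ell}\lambda_bK_{b\ell}^i\Big\}.$$
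By (B.3),
$$\sum_{b\ne\ell}\lambda_bK_{b\ell}^i\le\varepsilon_m^{i-1}\sum_{b\ne\ell}\lambda_\ell K_{\ell b}\le\lambda_\ell\varepsilon_m^i .$$
Since $\binom{2i-1}{i}\le4^{i-1}$, the error probability is at most $\lambda_\ell(4\varepsilon_m)^i/2$.

Let $w_\ell'$ be the posterior for all $N$ trials. The Bayes rule for deciding whether $Z=\ell$ does at least as well as the rule above, and its error probability is
$$\mathrm E[\min(w'_\ell,1-w'_\ell)\mid Y_1=y]\ge\mathrm E[w'_\ell(1-w'_\ell)\mid Y_1=y]=\lambda_\ell\,\mathrm E_\ell(1-w'_\ell\mid Y_1=y).$$
Divide by $\lambda_\ell$ and maximize over $\ell$ and $y$. □

*Proof of Theorem 3.2.* Put $\delta=(6r_m)^{i/2}$. Lemmas B.2 and B.3 give $2\varepsilon_N\le\delta^2$, and then $r_N\le\delta^2+2\delta$. This proves (3.3) when $\delta\le1$. For $\delta>1$ it is trivial.

For (3.2), put $L=\log(1/r_m)\in(0,\infty)$ and $t=(N-1)/(m-1)$. We must show that $\log(1/r_N)\ge tL/100$. By Theorem 3.1(a),
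$$\frac1{r_{m'}}\ge1+\frac{m'-1}{m-1}(e^L-1)\qquad\text{for all }m'\ge m. \tag{B.4}$$

**Case (i)** If $t\le100$, then $\log(1/r_N)\ge L\ge tL/100$.

**Case (ii)** If $tL\le600$, then (B.4) gives $\log(1/r_N)\ge\log(1+tL)\ge tL/100$. The last step uses concavity and $\log601>6$.

**Case (iii)** Suppose $t>100$ and $tL>600$. Set
$$b=\lceil15/L\rceil,\qquad m'=1+b(m-1),\qquad i=\lfloor(t/b+1)/2\rfloor .$$
Then $(2i-1)(m'-1)\le N-1$. Also $b/t\le15/(tL)+1/t<0.035$, so $i\ge(t/b-1)/2\ge0.48\,t/b$.

Since $e^L-1\ge Le^{L/2}$, inequality (B.4) gives $1/r_{m'}\ge15e^{L/2}$. Hence
$$\log\frac1{6r_{m'}}\ge\log2.5+\frac L2\ge0.06\,(15+L)\ge0.06\,bL .$$
Applying (3.3) with $m'$ in place of $m$ yields
$$\log(1/r_N)\ge0.0144\,tL-\log3\ge0.01\,tL,$$
because $tL>600$. □

*Proof of Proposition 3.3.* The sequence $r_m$ is nonincreasing for all $m\ge1$. This follows from Theorem 3.1 when $\mathcal I_m$ is nonsingular, and from $r_m=1$ otherwise. Thus $\mathcal I_{m_i}\succeq(1-r_{\min m_i})\widetilde{\mathcal I}_{m_i}$ for each $i$. Summing proves the upper bound.

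For the lower bound, put $N=\max m_i$, $M=\sum m_i$, $\mathcal I=\sum\mathcal I_{m_i}$ and $\widetilde{\mathcal I}=\sum\widetilde{\mathcal I}_{m_i}$. We may assume $r<1$. Then $\mathcal I$ and $\mathcal I_N\succeq\mathcal I/n$ are nonsingular, and $N\ge2$. Let $\Delta=\mathcal I^{-1}-\widetilde{\mathcal I}^{-1}$.

Given $c$, define $f_i=c^T\mathcal I^{-1}S_{m_i}\in\mathcal O_{m_i}$ and $c_i=\mathrm E(f_i\widetilde S_{m_i})$. Then $\sum c_i=c$ and $\sum\|f_i\|^2=c^T\mathcal I^{-1}c$. With $z=\widetilde{\mathcal I}^{-1}c$,
$$\sum_i\|\Pi f_i\|^2=\sum_ic_i^T\widetilde{\mathcal I}_{m_i}^{-1}c_i\ge\sum_i\big(2z^Tc_i-z^T\widetilde{\mathcal I}_{m_i}z\big)=c^T\widetilde{\mathcal I}^{-1}c .$$
Therefore $\sum\|f_i-\Pi f_i\|^2\le c^T\Delta c$.

Let $U_i$ be the averaging map from size $m_i$ to size $N$, and put $f=\sum U_if_i\in\mathcal O_N$. Lemma B.1 gives $\mathrm E(f\widetilde S_N)=c$. By Lemmas A.1 and B.1 and the triangle and Cauchy–Schwarz inequalities,
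$$c^T\Delta_Nc\le\Big(\sum_i\frac{m_i(m_i-1)}{N(N-1)}\Big)\sum_i\|f_i-\Pi f_i\|^2\le\frac MN\,c^T\Delta c .$$
Now $\Delta\preceq\frac r{1-r}\widetilde{\mathcal I}^{-1}$, and $\widetilde{\mathcal I}=\mathrm{Blockdiag}(MA,nB)\succeq(M/N)\widetilde{\mathcal I}_N$. It follows that $\Delta_N\preceq\frac r{1-r}\widetilde{\mathcal I}_N^{-1}$, which says that $r_N\le r$. □

*Proof of Theorem 3.4.* Use the notation of Appendix A for a single observation $(Z,\boldsymbol X)$. The FIM is nonsingular, because normal densities with a common covariance and distinct means are linearly independent over the polynomials. For $g\in\mathcal T$, let
$$Q(g)=\min\{\|f-g\|^2:\ f\in\mathcal O,\ \Pi f=g\}.$$
Writing $g=c^T\widetilde{\mathcal I}^{-1}\widetilde S$, Lemma A.1 gives $Q(g)=c^T\Delta c$, while $\|g\|^2=c^T\widetilde{\mathcal I}^{-1}c$. So the odds are the eigenvalues of the quadratic form $Q$ on $\mathcal T$.

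Let $\boldsymbol e=\sigma^{-1}\Sigma^{-1/2}(\boldsymbol X-\boldsymbol\mu_Z)$, which is standard normal and independent of $Z$. Expand functions in terms $b(Z)H_\alpha(\boldsymbol e)$, where the $H_\alpha$ are Hermite polynomials. If $\Sigma$ is known, $\mathcal T$ is spanned by all centered terms of degrees zero and one. If $\Sigma$ is estimated, the terms of degree two with constant $b$ are added. In either case $\mathcal T$ and $\mathcal T^\perp$ split according to degree, and $\mathcal T^\perp$ contains only degrees at least two.

Let $\sigma'<\sigma$ and $t=(\sigma'/\sigma)^2$, and use primes for objects at scale $\sigma'$. Define $U:\mathcal H\to\mathcal H'$ by
$$(Uf)(z,\boldsymbol x)=\mathrm E\,f\big(z,\ \boldsymbol x+\sqrt{\sigma^2-\sigma'^2}\,\boldsymbol\xi\big),\qquad\boldsymbol\xi\sim\mathrm N(0,\Sigma).$$
This map takes $\mathcal O$ into $\mathcal O'$. By Mehler's formula, it takes $b(Z)H_\alpha(\boldsymbol e)$ to $t^{|\alpha|/2}b(Z)H_\alpha(\boldsymbol e')$. It therefore maps $\mathcal T$ bijectively onto $\mathcal T'$, and maps $\mathcal T^\perp$ into $\mathcal T'^\perp$ with squared norms multiplied by at most $t^2$. Consequently
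$$Q'(Ug)\le t^2Q(g)\qquad\text{for }g\in\mathcal T.$$
On $\mathcal T$ we have $\|Ug\|^2\ge t^2\|g\|^2$ if $\Sigma$ is estimated, and $\|Ug\|^2\ge t\|g\|^2$ if it is known. By the Courant–Fischer theorem, the ordered odds at $\sigma'$ are at most those at $\sigma$ in the first case, and at most $t$ times those at $\sigma$ in the second. □
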